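# The Ballot Bottleneck: Top-$k$ Voting Has Randomized Metric Distortion $3-\Theta(k/m)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized voting rules attain metric distortion $3$ from first choices alone, and a smaller constant from complete rankings. Much less is known when each voter lists her top $k$ of $m$ candidates. The known lower bound is $3-2/\lfloor m/k\rfloor$, while the known upper bound, $3-2/m$, makes no use of anything after the first choice. We treat the ballot as a channel of capacity $\alpha=k/m$ and show that this quantity governs both limits: the optimal distortion is $3-\Theta(k/m)$ for all $k$ and $m$. When $1\ll k\ll m$, the improvement over $3$ lies between $(2/e-o(1))\alpha$ and $(2\sqrt2-2+o(1))\alpha$. For $k=2$ the optimal distortion is $3-(3+o(1))/m$, so neither earlier bound was tight. An entropy argument shows that no ballot with the same number of bits improves on top-$k$ lists by more than a factor $O(\log m)$.

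## 1 Introduction

In metric voting, voters and candidates lie in an unknown metric space, and a rule must use ordinal reports to choose a candidate of small average distance. Electing the favorite of a random voter costs at most three times the optimum [2, 3]. Whether any rule could beat $3$ by a constant remained open until the work of Charikar, Ramakrishnan, Wang and Wu [8]. Their rule reads complete rankings. Voters facing many alternatives usually supply a short list, which raises the question of what each further entry is worth.

Gross, Anshelevich and Xia [4] proved that top-$k$ lists force distortion at least $3-2/\lfloor m/k\rfloor$ for $k<m/2$. Kempe [5] matched this at $k=1$. For larger $k$, these results leave the improvement over $3$ undetermined by a factor of order $k$. In particular, they do not decide whether listing a tenth of the candidates yields a constant improvement.

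Our view of the ballot as a channel comes from Cao's analysis of human feedback [1]. There, latent values pass through a cascade $U\to H\to Y$. A floor and a ceiling are evaluated on the same mixture of targets, the latent loss is replaced by its expectation given the feedback, and one capacity controls both bounds. Here $U$ is the metric, $H$ is a voter's ranking, and $Y$ is her list. Given the lists, we average over a mixture of the metrics that could have produced them. Capacity forces the averaged losses to grow along a typical list, and the triangle inequality limits that growth.

Write $D_k(m)$ for the optimal randomized distortion. Comparing the two effects gives, for all $1\le k\le m$,

$$3-\frac{4k}{m}\ \le\ D_k(m)\ \le\ 3-\frac{k}{10^4\,m}.$$

The left inequality follows from [4], and the right one is our main result. For $k\to\infty$ and $k/m\to0$ we sharpen both sides:

$$3-(2\sqrt2-2+o(1))\frac km\ \le\ D_k(m)\ \le\ 3-\Big(\frac2e-o(1)\Big)\frac km .$$

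The two constants are about $0.828$ and $0.736$. To our knowledge, no earlier upper bound for $k\le m/2$ improves with $k$.

It follows that lists of length $\Theta(\varepsilon m)$ are necessary and sufficient for distortion $3-\varepsilon$ when $\varepsilon$ is small, and that a larger electorate cannot compensate for shorter lists.

## 2 Related Work

**Randomized Metric Distortion.** The model is due to Anshelevich, Bhardwaj and Postl [6]. With complete rankings, Charikar and Ramakrishnan [7] proved a lower bound of $2.1126$. The upper bound $2.753$ of [8] has since been lowered to below $2.14$ [9, 10, 11]. These rules rely on maximal lotteries, stable lotteries or veto processes, which use comparisons that a short list does not reveal. We borrow the biased metrics of [7, 8] (Proposition 1), but none of these rules. At $k=m$ our argument is a separate proof that $3$ can be beaten, with a much weaker constant.

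**Voting with Limited Information.** Besides [4, 5], Fain et al. [12] studied randomized rules that use first choices. For deterministic rules with top-$k$ lists the order is $\Theta(m/k)$ [5, 13]. Sun and Zhu [14] recently settled the deterministic case $k=2$, and their account of the randomized case lists the bounds of [4, 5]. Kempe [5] also proved a lower bound for deterministic rules with arbitrary ballots of bounded length. We determine the order for randomized rules with top-$k$ lists, and give a randomized lower bound for arbitrary ballots.

**Capacity-Coupled Bounds.** Cao [1] pairs a Fano bound with a PAC–Bayes bound and does not treat voting. Our argument has analogues of its matched mixture, its observable loss and its use of one capacity on both sides, but invokes none of its theorems. Instance-optimal lotteries were introduced into metric voting by Goel, Krishnaswamy and Munagala [15]. Our upper bound is a guarantee for those lotteries, proved from the adversary's side of the game.

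## 3 Problem Setup

### 3.1 Elections, Cost, and the Ballot Channel

**Definition 1 (Election and Cost).** An election consists of finitely many voters and $m\ge2$ candidates in a pseudometric space with distance $d$. Each voter ranks the candidates by nondecreasing distance, breaking ties arbitrarily. We write $a\preceq_v b$ if $a=b$ or $v$ ranks $a$ below $b$. With $\mathbb E_v$ and $\mathbb P_v$ referring to a uniformly random voter,

$$\mathrm{cost}(b)=\mathbb E_v\,d(v,b),\qquad \mathrm{OPT}=\min_b\mathrm{cost}(b).$$

**Definition 2 (Ballot Channel and Distortion).** A ballot format is a function $\beta$ of the ranking, common to all voters. A rule maps the ballots of any finite electorate to a lottery $p$ over candidates. It has distortion at most $D$ if $\sum_b p_b\,\mathrm{cost}(b)\le D\cdot\mathrm{OPT}$ in every election.

**Definition 3 (Top-$k$ Lists and Capacity).** The top-$k$ format reports the first $k$ candidates in order. Its capacity is $\alpha=k/m$, and $D_k(m)$ is the infimum of the distortion of rules that use it.

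### 3.2 Scenarios and Mixtures

**Definition 4 (Scenario).** Fix the ballots. A scenario consists of rankings that produce these ballots, a candidate $c$, numbers $x_b\ge0$ with $x_c=0$, and numbers $\rho_v\ge0$, such that

$$x_b\le\rho_v+\ell_v(b)\quad\text{for all }v,b,\qquad\text{where }\ \ell_v(b)=\min_{a\preceq_v b}x_a. \tag{1}$$

Put $L(b)=\mathbb E_v\,\ell_v(b)$ and $R=\mathbb E_v\,\rho_v$.

Here $c$ plays the optimal candidate, $x_b$ is the distance from $b$ to $c$, and $\rho_v$ is twice the distance from $v$ to $c$.

**Proposition 1 (Biased Metrics [7, 8]).** A lottery $p$ has distortion at most $1+2\theta$ on all elections with the given ballots if and only if $\sum_bp_bL(b)\le\theta R$ in every scenario.

A *mixture* is a finitely supported distribution over scenarios with the same ballots. We denote its expectations by $\mathbb E_\omega$ or by a bar.

**Lemma 1 (Mixture Criterion).** The given ballots admit a lottery of distortion at most $1+2\theta$ if and only if no mixture satisfies $\bar L(b)>\theta\bar R$ for all $b$.

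Both statements are proved in Appendix A.

## 4 Lower Bounds

### 4.1 Hard Mixtures for Top-$k$ Lists

By Lemma 1, a mixture with $\bar R>0$ and $\bar L(b)\ge\bar R-\Delta$ for all $b$ proves

$$D_k(m)\ge3-2\Delta/\bar R. \tag{2}$$

In each scenario below, every voter ranks her unlisted candidates by increasing $x$. Then $\ell_v(b)=x_b$ for unlisted $b$, so (1) needs checking only for listed candidates. Moreover, if a share $F(b)$ of the voters list $b$, then

$$\bar L(b)\ge(1-F(b))\,\bar x_b. \tag{3}$$

**Theorem 1 (Floor for Top-$k$ Lists).**

(a) As $m\to\infty$, $D_2(m)\ge3-(3+o(1))/m$.

(b) If $k\to\infty$ and $\alpha\to0$, then $D_k(m)\ge3-(2\sqrt2-2+o(1))\alpha$.

*Proof of (a).* Take $n=2\lfloor m/3\rfloor$ voters. Voter $i$ lists $a_i$ and then $b_{\lceil i/2\rceil}$, which uses $3n/2\le m$ distinct candidates.

Choose $c=a_i$ uniformly at random. Set $x=1$ for all other candidates, $\rho_i=0$, and $\rho=1$ for all other voters. Condition (1) holds, and $\bar R=1-1/n$. By (3), every candidate has $\bar L\ge1-2/n$. Now (2) gives $D_2(m)\ge3-2/(n-1)$. ∎

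*Proof of (b).* Set

$$J=\lceil\sqrt k\rceil,\quad G=\lceil\alpha^{-1/2}\rceil,\quad N=G\Big\lceil\frac{\sqrt2}{\alpha G}\Big\rceil,\quad Q=\Big\lfloor\frac{m-NJ}{G}\Big\rfloor .$$

Then $N=(\sqrt2+o(1))/\alpha$, $NJ=o(m)$ and $GQ=(1-o(1))m$. Eventually $J\le k\le Q$. For $1\le i\le J$ let

$$\varphi_i=\min\Big\{1,\ \frac{i+\lceil(\sqrt2-1)J\rceil}{J}\Big\}.$$

The average of these numbers is

$$\bar\varphi=\int_0^1\min\{1,s+\sqrt2-1\}\,ds+o(1)=2\sqrt2-2+o(1).$$

*Ballots.* There are $N$ wards, divided equally among $G$ districts. Each ward has its own chain of candidates $c_1,\dots,c_J$. Each district has its own $Q$ filler candidates, indexed by $\mathbb Z_Q$. Any remaining candidates are spare and are never listed.

A ward has one voter for each pair $(u,s)\in\{1,\dots,J\}\times\mathbb Z_Q$. She first lists the candidates $c_i$ of her ward with $u\le J\varphi_i$, in increasing order of $i$. She then lists fillers $s,s+1,\dots$ of her district until her list has length $k$. Thus $F(c_i)=\varphi_i/N$, and every filler has $F\le k/(GQ)$.

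*Scenarios.* Choose a ward and an index $j$ uniformly at random, and let $c$ be that ward's candidate $c_j$. Let $B$ be the set of voters who list $c$. Set:

- $x_c=0$;
- $x=1$ for $c_1,\dots,c_{j-1}$ in the chosen ward, and for all candidates of other districts;
- $x=2$ for all other candidates;
- $\rho=1$ for voters in $B$ or in other districts, and $\rho=2$ for the rest.

A voter outside $B$ lists only candidates with $x_b\le\rho_v$. A voter in $B$ has $x_b\le1$ for $b$ at or above $c$, and has $\ell_v(b)\ge1$ and $x_b\le2$ for $b$ below $c$. So (1) holds.

*Averages.* We have $\bar R=1+1/G-\bar\varphi/N$. A spare candidate has $\bar L=2\ge\bar R$. A filler has $\bar x=1+1/G$, so by (3),

$$\bar R-\bar L\le\Big(1+\frac1G\Big)\frac{k}{GQ}-\frac{\bar\varphi}{N}=(\sqrt2-1+o(1))\alpha .$$

A chain candidate $c_i$ has $\bar x=1+1/G-(J-i+2)/(JN)$. Since $\varphi_i\le i/J+\sqrt2-1+1/J$, uniformly in $i$,

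$$\bar R-\bar L\le\frac1N\Big[\Big(1+\frac1G\Big)\varphi_i+\frac{J-i+2}{J}-\bar\varphi\Big]\le\frac{\sqrt2-\bar\varphi+o(1)}{N}=(\sqrt2-1+o(1))\alpha .$$

Since $\bar R\to1$, the claim follows from (2). ∎

### 4.2 An Entropy Floor for Arbitrary Ballots

**Theorem 2 (Floor for Any Format).** If a ballot format takes at most $K$ values, every rule that uses it has distortion at least

$$3-\frac{4+8\ln K}{m}.$$

The proof is in Appendix B. It finds a distribution of ballots under which some candidate could have average rank $O(\ln K)$ without the ballots showing it.

## 5 Upper Bounds

We now show that no mixture is much harder than those of Section 4. Fix top-$k$ ballots and a mixture that is *normalized*, meaning that $\min_b\bar L(b)=1$. Write

$$\bar R=1+\gamma .$$

Our goal is to bound $\gamma$ from below in terms of $\alpha$.

### 5.1 Observable Losses

Let $b_{v,1},\dots,b_{v,k}$ be the list of voter $v$. Define

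$$\epsilon_b=\bar x_b-1,\qquad z_{v,j}=\bar\rho_v-1+\bar\ell_v(b_{v,j}).$$

These numbers depend on the ballots and the mixture, but not on the realized scenario. They play the role of the canonical observable loss in [1].

**Lemma 2 (Two Bounds on the Excess).** For all $b$, $v$ and $j\le k$,

$$\epsilon_b\ge\mathbb E_u\big(1-\bar\ell_u(b)\big)_+,\qquad \epsilon_{b_{v,j}}\le z_{v,j}. \tag{4}$$

Moreover, $0<z_{v,1}\le\dots\le z_{v,k}$ and $\mathbb E_v\,z_{v,1}=\gamma$.

*Proof.* Since $\ell_u(b)\le x_b$, we have $\bar x_b\ge\bar\ell_u(b)$ for all $u$, and hence $\bar x_b\ge\bar L(b)\ge1$. Therefore

$$\epsilon_b\ge\bar x_b-\bar L(b)=\mathbb E_u\big(\bar x_b-\bar\ell_u(b)\big)\ge\mathbb E_u\big(1-\bar\ell_u(b)\big)_+ .$$

The second inequality in (4) is the expectation of (1).

The function $\ell_v$ is nondecreasing down the ranking and vanishes at the first position. So $z_{v,j}$ is nondecreasing in $j$, and $z_{v,1}=\bar\rho_v-1$. Finally, for $b=b_{v,1}$ the term $u=v$ in (4) is positive, so $z_{v,1}\ge\epsilon_b>0$. ∎

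Fix a cutoff $\eta\in(0,1/3)$. Let

$$P_v=\{b_{v,j}:z_{v,j}\le\eta\},\qquad s_v=|P_v|,\qquad f(b)=\mathbb P_v(b\in P_v).$$

The set $P_v$ is a prefix of the list, possibly empty. Call $v$ *complete* if $s_v=k$.

If $b\in P_v$, then $\bar\ell_v(b)\le\eta$. Hence (4) gives

$$0<(1-\eta)f(b)\le\epsilon_b\le\eta\qquad\text{whenever }f(b)>0. \tag{5}$$

### 5.2 Capacity Control

Put $h_v=\min\{\eta,z_{v,k}\}$. Only $m$ candidates are available to fill the lists, and the next lemma turns this into a lower bound on the harmonic mean of $h_v$.

**Lemma 3 (Capacity Inequality).** We have

$$\mathbb E_v\Big[\mathbf 1\{v\text{ complete}\}\sum_{j=1}^k\frac1{z_{v,j}}\Big]\le\frac m{1-\eta}, \tag{6}$$

and consequently

$$\mathbb E_v\frac1{h_v}\le A:=\frac1\eta+\frac1{(1-\eta)\alpha}. \tag{7}$$

*Proof.* By (4), the left side of (6) is at most

$$\mathbb E_v\sum_{b\in P_v}\frac1{\epsilon_b}=\sum_{b:\,f(b)>0}\frac{f(b)}{\epsilon_b}.$$

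Each term is at most $1/(1-\eta)$ by (5). For (7), a complete voter has $1/h_v\le k^{-1}\sum_j1/z_{v,j}$, and every other voter has $h_v=\eta$. ∎

### 5.3 Growth Control

Define

$$n_v=\min\{s_v+1,k\},\qquad g_v=\sum_{j<n_v}\frac{z_{v,j+1}-z_{v,j}}{z_{v,j}}\ge0,\qquad w_v=\mathbb P_u(s_u\ge s_v).$$

Since $h_v\le z_{v,n_v}$ and $\ln(1+y)\le y$,

$$\ln(h_v/z_{v,1})\le g_v. \tag{8}$$

The next lemma is the central step. A voter's loss grows only after her list passes the optimum $c$. Few voters pass $c$ if $\epsilon_c$ is small, while if $\epsilon_c$ is large, the relative growth is small.

**Lemma 4 (Growth Inequality).** We have

$$\mathbb E_v\Big[\big((1-\eta)w_v-\eta\big)_+\,g_v\Big]\le1+\gamma. \tag{9}$$

*Proof.* In a given scenario, let $t(j)$ be the $j$th smallest of the numbers $x_b$. We use two facts.

(i) The candidate in position $j$ of voter $v$ has $\ell_v\le t(j)$. Indeed, one of the $j$ candidates with smallest $x$ is in position $j$ or later.

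(ii) If voter $u$ ranks $c$ in position $j$ or later, then $\rho_u\ge t(j)$. Indeed, her first $j$ candidates have $\ell_u=0$, so each has $x\le\rho_u$ by (1).

The denominators in $g_v$ do not depend on the scenario, so

$$g_v=\mathbb E_\omega\sum_{j<n_v}\frac{\ell_v(b_{v,j+1})-\ell_v(b_{v,j})}{z_{v,j}}.$$

Every term is nonnegative. The $j$th term vanishes unless $c=b_{v,i}$ for some $i\le j$. In that case $c\in P_v$, because $j\le s_v$, and $z_{v,j}\ge z_{v,i}\ge\epsilon_c$ by Lemma 2. Replace each denominator by $\epsilon_c$, telescope, and apply (i):

$$g_v\le\mathbb E_\omega\Big[\mathbf 1\{c\in P_v\}\,\frac{t(n_v)}{\epsilon_c}\Big]. \tag{10}$$

The expression in brackets is read as zero when $c\notin P_v$.

Now consider a scenario with $c\in P_v$. Every voter $u$ with $s_u\ge s_v$ and $c\notin P_u$ ranks $c$ in position at least $s_v+1\ge n_v$. By (5), such voters have share at least $w_v-f(c)\ge w_v-\eta/(1-\eta)$. Fact (ii) gives

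$$\Big(w_v-\frac\eta{1-\eta}\Big)_+t(n_v)\le R .$$

Combine this with (10), average over $v$, and use (5) once more:

$$\mathbb E_v\Big[\Big(w_v-\frac\eta{1-\eta}\Big)_+g_v\Big]\le\mathbb E_\omega\Big[\mathbf 1\{f(c)>0\}\,\frac{f(c)}{\epsilon_c}\,R\Big]\le\frac{\bar R}{1-\eta}.$$

Multiplying by $1-\eta$ proves (9). ∎

### 5.4 A Capacity-Explicit Ceiling

**Proposition 2 (Excess of a Normalized Mixture).** Every normalized mixture satisfies:

(a) $\gamma\ge\alpha/17000$;

(b) $\gamma\ge(1/e-o(1))\alpha$ as $\alpha\to0$;

(c) $\gamma\ge(3/2-o(1))/m$ if $k=2$ and $m\to\infty$.

The error terms depend only on $\alpha$.

*Proof.* Let $S$ be any set of voters of share $q>0$. Jensen's inequality, Lemma 2 and (7) give

$$\mathbb E[\ln z_{v,1}\mid S]\le\ln(\gamma/q),\qquad \mathbb E[\ln(1/h_v)\mid S]\le\ln(A/q). \tag{11}$$

Together with (8), this yields

$$\mathbb E[g_v\mid S]\ge\ln\frac{q^2}{A\gamma}. \tag{12}$$

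Let $s^*$ be the largest integer with $\mathbb P_v(s_v\ge s^*)\ge1/2$, and let $S_0=\{v:s_v\le s^*\}$. This set has share at least $1/2$, and $w_v\ge1/2$ on it. By (9),

$$\mathbb E_v[g_v\mathbf 1_{S_0}]\le\frac{2(1+\gamma)}{1-3\eta}. \tag{13}$$

(a) We may assume $\gamma\le10^{-3}$. Take $\eta=1/9$, so that $A\le81/(8\alpha)$. By (13), $\mathbb E[g_v\mid S_0]\le6.006$. Then (12) gives

$$\gamma\ge\frac{e^{-6.006}}{4A}\ge\frac{2\alpha}{81\cdot406}\ge\frac\alpha{17000}.$$

(b) We may assume $\gamma\le\alpha$. Take $\eta=\sqrt\alpha$, so that $A=(1+o(1))/\alpha$. Let $\zeta$ be the share of incomplete voters. We first show that $\zeta\to0$.

Let $S$ be the set of incomplete voters in $S_0$. The sets $\{s_v<k\}$ and $S_0$ are nested, so $S$ has share $q\ge\min\{\zeta,1/2\}$. Suppose $q>0$. Since $h_v=\eta$ on $S$, inequality (8), the first part of (11), and (13) give

$$q\ln(\eta q/\gamma)\le3$$

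for small $\alpha$. As $q\ln q\ge-1$ and $\eta/\gamma\ge\alpha^{-1/2}$, we get $q\le8/\ln(1/\alpha)$. Hence $\zeta=o(1)$.

Every voter has $w_v\ge1-\zeta$, so (9) now gives

$$\mathbb E_v\,g_v\le1+o(1). \tag{14}$$

Applying (12) to the whole electorate proves (b).

(c) Since $\alpha=2/m$, we may again assume $\gamma\le\alpha$ and take $\eta=\sqrt\alpha$. Let $S$ be the set of complete voters, which has share $1-o(1)$. On $S$,

$$\frac1{z_{v,1}}+\frac1{z_{v,2}}=\psi(z_{v,1},g_v),\qquad\text{where }\ \psi(z,g)=\frac{2+g}{z(1+g)}.$$

The function $\psi$ is decreasing in both arguments. It is convex because its logarithm is convex. By (6), Jensen's inequality and (14),

$$(1+o(1))\,m\ \ge\ \psi\big((1+o(1))\gamma,\ 1+o(1)\big)=\frac{3/2-o(1)}{\gamma}.\qquad∎$$

**Theorem 3 (Ceiling for Top-$k$ Lists).** For all $1\le k\le m$, $D_k(m)\le3-10^{-4}\alpha$. As $\alpha\to0$, $D_k(m)\le3-(2/e-o(1))\alpha$. As $m\to\infty$, $D_2(m)\le3-(3-o(1))/m$.

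*Proof.* Let $\gamma_*$ be the relevant lower bound in Proposition 2, and put $\theta=1/(1+\gamma_*)$. Suppose some mixture has $\bar L(b)>\theta\bar R$ for all $b$. Then $\min_b\bar L(b)>0$, so we can scale all $x$ and $\rho$ by a common factor to normalize it. After scaling, $\bar R<1+\gamma_*$, which contradicts Proposition 2.

By Lemma 1, every ballot profile therefore admits a lottery of distortion at most

$$1+2\theta=3-\frac{2\gamma_*}{1+\gamma_*}.$$

Substituting the three values of $\gamma_*$ gives the three claims. ∎

## 6 The Distortion Interval

### 6.1 Capacity-Coupled Bounds

**Theorem 4 (Distortion Interval).** For all $1\le k\le m$,

$$10^{-4}\,\frac km\ \le\ 3-D_k(m)\ \le\ 4\,\frac km .$$

If $k\to\infty$ and $k/m\to0$, then

$$\frac2e-o(1)\ \le\ \frac{3-D_k(m)}{k/m}\ \le\ 2\sqrt2-2+o(1).$$

Finally, $D_2(m)=3-(3+o(1))/m$.

*Proof.* For $k<m/2$, the bound $D_k(m)\ge3-2/\lfloor m/k\rfloor$ of [4] gives $3-D_k(m)\le4k/m$. For $k\ge m/2$ the same inequality follows from $D_k(m)\ge1$. The remaining claims are Theorems 1 and 3. ∎

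### 6.2 Limitations and Guidance

The order of $3-D_k(m)$ is determined for every $k$, and its leading constant for $k=2$. We do not determine the leading constant for $k\ge3$. For $1\ll k\ll m$, our two constants differ by a factor below $1.13$.

The uniform constant $10^{-4}$ is not optimized. When complete rankings are available, the guarantees in [8–11] are far stronger. All our guarantees concern expected cost and sincere ballots.

## 7 Implications for Ballot Design

### 7.1 Implication I: A Floor Independent of Electorate Size

Replacing each voter by the same number of copies changes none of the averages in Section 4. The lower bounds therefore hold for arbitrarily large electorates. This is the voting counterpart of the floor in [1], which does not depend on the number of labels.

### 7.2 Implication II: Capacity Required for a Target Distortion

**Corollary 1.** If $\varepsilon\to0$ and $\varepsilon m\to\infty$, the shortest list that permits distortion $3-\varepsilon$ has length between

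$$\Big(\frac{1+\sqrt2}{2}-o(1)\Big)\varepsilon m\qquad\text{and}\qquad\Big(\frac e2+o(1)\Big)\varepsilon m .$$

**Corollary 2.** For $m\le K\le m^m$, the largest improvement over $3$ available from a format with $K$ values is $O(\ln K/m)$ and $\Omega(\ln K/(m\ln m))$.

*Proof.* Corollary 1 follows from Theorem 4, since $D_k(m)$ is nonincreasing in $k$. For Corollary 2, use Theorem 2, and Theorem 3 with $k=\lfloor\ln K/\ln m\rfloor$. ∎

### 7.3 Implication III: The Ceiling Is Attained Efficiently

The metrics consistent with given top-$k$ lists form a cone defined by polynomially many linear inequalities. For each candidate $c$, Farkas' lemma expresses the requirement

$$\sum_bp_b\,\mathrm{cost}(b)\le D\,\mathrm{cost}(c)\quad\text{on this cone}$$

as a linear system in $p$, $D$ and polynomially many multipliers. Minimizing $D$ is thus a linear program, as in [15]. Its solution meets all the bounds of Theorem 3 and requires no knowledge of a mixture.

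## 8 Conclusion

The fraction of candidates that a voter lists determines, up to a constant factor, how far a randomized rule can improve on distortion $3$. The upper bound compares two properties of an arbitrary mixture of metrics. Observable losses start at the mixture's excess and must reach order $k/m$ along a typical list, yet they can grow only by a bounded factor. The exact constant for long lists remains to be found between $2/e$ and $2\sqrt2-2$.

## References

[1] W. Cao. The alignment bottleneck. arXiv, September 2025.

[2] E. Anshelevich and J. Postl. Randomized social choice functions under metric preferences. *JAIR*, 2017.

[3] M. Feldman, A. Fiat and I. Golomb. On voting and facility location. *EC*, 2016.

[4] S. Gross, E. Anshelevich and L. Xia. Vote until two of you agree: Mechanisms with small distortion and sample complexity. *AAAI*, 2017.

[5] D. Kempe. Communication, distortion, and randomness in metric voting. *AAAI*, 2020. arXiv:1911.08129.

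[6] E. Anshelevich, O. Bhardwaj and J. Postl. Approximating optimal social choice under metric preferences. *AAAI*, 2015.

[7] M. Charikar and P. Ramakrishnan. Metric distortion bounds for randomized social choice. *SODA*, 2022.

[8] M. Charikar, P. Ramakrishnan, K. Wang and H. Wu. Breaking the metric voting distortion barrier. *SODA*, 2024.

[9] F. Frank. An improved bound for the randomized metric distortion problem. arXiv:2608.17863, 2026.

[10] N. Shah. Draw, then draw: The metric distortion of random-size stable lotteries. arXiv:2608.29308, 2026.

[11] Z. Cai, F. Frank, J. Hastings, P. Ramakrishnan, K. Wang and Q. Ye. Stable voting rules on the edge of optimal metric distortion. arXiv:2609.08259, 2026.

[12] B. Fain, A. Goel, K. Munagala and N. Prabhu. Random dictators with a random referee: Constant sample complexity mechanisms for social choice. *AAAI*, 2019.

[13] I. Anagnostides, D. Fotakis and P. Patsilinakos. Metric-distortion bounds under limited information. *JAIR*, 2022. arXiv:2107.02489.

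[14] A. Sun and D. Zhu. Deterministic metric distortion of top-2 voting. arXiv:2607.03564, 2026.

[15] A. Goel, A. K. Krishnaswamy and K. Munagala. Metric distortion of social choice rules: Lower bounds and fairness properties. *EC*, 2017.

[16] S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal*, 1941.

## Appendix A: Scenarios and the Mixture Criterion

**Proof of Proposition 1.** Given an election with optimal candidate $c$, put $x_b=d(b,c)$ and $\rho_v=2d(v,c)$. If $a\preceq_vb$, then $d(v,b)\le d(v,a)\le d(v,c)+x_a$. Hence

$$d(v,b)\le\rho_v/2+\ell_v(b).$$

Adding $d(v,c)$ and using the triangle inequality gives (1). This scenario has $\mathrm{OPT}=R/2$ and $\mathrm{cost}(b)\le R/2+L(b)$, so the stated condition is sufficient.

Conversely, given a scenario, put $d(v,b)=\rho_v/2+\ell_v(b)$. These distances are consistent with the rankings. By (1), $\ell_v(a)\le x_a\le\rho_u+\ell_u(a)$, and so

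$$d(v,a)\le d(v,b)+d(u,b)+d(u,a)\qquad\text{for all }u,v,a,b. \tag{15}$$

By (15), shortest paths in the voter–candidate graph extend $d$ to a pseudometric without changing these values. The resulting election has $\mathrm{OPT}=\mathrm{cost}(c)=R/2$ and $\mathrm{cost}(b)=R/2+L(b)$, so the condition is necessary. ∎

**Proof of Lemma 1.** If the lottery exists, averaging Proposition 1 gives $\sum_bp_b\bar L(b)\le\theta\bar R$ for every mixture. So no mixture has $\bar L(b)>\theta\bar R$ for all $b$.

Conversely, suppose no such mixture exists. Then the convex hull of the vectors $(L(b)-\theta R)_b$, taken over all scenarios, is disjoint from the open positive orthant. A separating hyperplane gives $p\ne0$ with $p\cdot y\le p\cdot y'$ for every $y$ in the hull and every $y'$ in the orthant. This forces $p\ge0$ and $p\cdot y\le0$. Scale $p$ to sum to one and apply Proposition 1. ∎

## Appendix B: Proof of the Entropy Floor

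Suppose a rule with format $\beta$ has distortion at most $3-2\delta$. We show that $\delta\le(2+4\ln K)/m$, which proves Theorem 2.

**A necessary condition.** For a ballot $y$ in the range of $\beta$, a candidate $c$ and a lottery $p$, let

$$M(y,c,p)=\min_{\sigma:\,\beta(\sigma)=y}\ p\big(\{a:a\text{ is at or above }c\text{ in }\sigma\}\big).$$

For a distribution $\pi$ on ballots, let $\Phi(\pi)$ be the set of lotteries $p$ with $\mathbb E_{Y\sim\pi}M(Y,c,p)\ge\delta$ for every $c$.

If $\pi$ is rational, consider an electorate with these ballot shares, and let $p$ be the rule's output. Fix $c$ and give each voter a ranking that attains the minimum. Place her at distance $1$ from the candidates at or above $c$, and at distance $3$ from the rest. These distances satisfy (15). The optimal cost is $1$, and the lottery costs $3-2\,\mathbb E_\pi M(Y,c,p)$. Thus $p\in\Phi(\pi)$.

The function $M$ is continuous and concave in $p$. So $\Phi$ has convex values and a closed graph. By compactness, $\Phi(\pi)$ is nonempty for every $\pi$.

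**Choosing the electorate.** For $q\in[0,1]^m$, generate a ranking as follows. Draw a uniform permutation $\tau$. Independently keep each candidate $a$ with probability $q_a$, and move the others to the bottom, preserving the order within both groups. Let $\pi_q$ be the law of the resulting ballot, which is continuous in $q$. Define

$$\Psi(p)=\{q\in[0,1]^m:\ q_a=1\text{ if }p_a<2/m,\ \ q_a=0\text{ if }p_a>2/m\}.$$

Kakutani's theorem [16] states that a correspondence from a nonempty compact convex Euclidean set to itself has a fixed point, provided that it has nonempty convex values and a closed graph. Applied to $(p,q)\mapsto\Phi(\pi_q)\times\Psi(p)$, it gives $p\in\Phi(\pi_q)$ and $q\in\Psi(p)$.

Let $C_0=\{c:p_c<2/m\}$. Then $|C_0|\ge m/2$, every member of $C_0$ is always kept, and every kept candidate has $p_a\le2/m$.

**The entropy bound.** Let $Y\sim\pi_q$. For $y$ in its support and $c\in C_0$, let $r(y,c)$ be the smallest position of $c$ in $\tau$ among the positive-probability outcomes that produce $y$. In an outcome attaining this minimum, at most $r(y,c)$ candidates end up at or above $c$, and all of them are kept. Hence

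$$M(y,c,p)\le2r(y,c)/m. \tag{16}$$

The event $Y=y$ requires each $c\in C_0$ to have position at least $r(y,c)$ in $\tau$. Reveal these positions in decreasing order of $r(y,c)$. Given that the earlier requirements hold, the $i$th holds with probability

$$\Big(1-\frac{r(y,c)-1}{m-i+1}\Big)_+\le e^{-(r(y,c)-1)/m}.$$

Multiplying and taking logarithms gives

$$\sum_{c\in C_0}\big(r(y,c)-1\big)\le m\ln\frac1{\pi_q(y)}.$$

The expectation of the right side is $m$ times the entropy of $Y$, which is at most $m\ln K$. Some $c\in C_0$ therefore has $\mathbb E\,r(Y,c)\le1+2\ln K$. Since $p\in\Phi(\pi_q)$, inequality (16) gives $\delta\le(2+4\ln K)/m$. ∎
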